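\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of Stability in Ride-Sharing and Vehicle-Pooling under Segment-Based Cost-Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under segment-based cost-sharing, the passengers on board split the fare of each road segment equally. This familiar rule may leave commuters with no stable ride-sharing assignment. This paper determines how severe the failure can be when every group takes its minimum cost ride. An assignment is $\alpha$-stable if no group can reduce the payment of each of its members by a factor greater than $\alpha$. For pairs, we show that the best factor that can be guaranteed is exactly $\sqrt2$, and that it can be attained within $\frac32$ of the optimal social cost. For groups of up to $K$ commuters, no constant factor suffices. The best factor is $\Theta(\log^2K\log\log K)$ when the availability and fares of roads may vary with time. A lower bound of $\Omega(\log^2K)$ holds even on static directed networks with time windows. Both lower bounds use exponentially many commuters in $K$. Since a standard potential argument gives $O(\log K)$ when groups may take any ride, requiring the cheapest ride worsens the stability that can be guaranteed.
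\end{abstract}

\section{Introduction}

Commuters who arrange shared rides among themselves will abandon an arrangement if they can find a cheaper one. Chau, Shen and Zhou \cite{CSZ} model the outcome as a stable matching, and bound its social cost by $\frac32$ times the optimum under four cost-sharing mechanisms. Three of these mechanisms always admit a stable outcome. The exception is segment-based cost-sharing, the only one of the four that charges commuters for the road they actually travel. For this mechanism, the efficiency bound in \cite[Theorem~4]{CSZ} presupposes a stable outcome, and the convergence result in \cite[Theorem~5]{CSZ} presupposes that preferences have no cycles. The authors regard such cycles as rare in practice, and leave larger groups to future work.

This paper asks how much stability can be guaranteed without these hypotheses. Instability matters little if every possible deviation saves only a few percent. We therefore look for the least factor $\alpha$ such that some assignment leaves no group able to cut all of its members' payments by a factor greater than $\alpha$. As in \cite{CSZ}, every group takes its minimum cost ride. The answer has three parts.

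\subsection{Ride-Sharing in Pairs}

For pairs, the factor is exactly $\sqrt2$. Three commuters on two-way roads rule out any smaller factor. Conversely, every instance has a $\sqrt2$-stable assignment whose cost is at most $\frac32$ times the optimum.

\subsection{Vehicle-Pooling in Larger Groups}

Our main result concerns groups of up to $K$ commuters. We construct time-dependent road networks on which every assignment is blocked by a factor $\Omega(\log^2K\log\log K)$. A greedy algorithm matches this bound, up to a constant, on every network. On static directed networks with time windows, we prove a lower bound of $\Omega(\log^2K)$, which is tight up to the factor $\log\log K$. To our knowledge, the previous negative results for this mechanism exclude only exact stability.

\subsection{Choice of Routes}

If groups may take any feasible ride, a standard potential argument gives the factor $H_K=\sum_{j\le K}1/j$. Both of our lower bounds grow faster than $H_K$. Thus, the rule that each group takes its cheapest ride is itself a source of instability.

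\medskip

{\em Outline:} Sec.~\ref{sec:related} reviews earlier work, and Secs.~\ref{sec:model}--\ref{sec:mech} set up the model. Sec.~\ref{sec:bounds} settles the case of pairs and gives the lower bounds. Sec.~\ref{sec:alg} gives the upper bounds for larger groups. The static construction is in the appendix.

\section{Related Work}\label{sec:related}

The closest work besides \cite{CSZ} is by Chau and Elbassioni \cite{CE}. They study coalitions of at most $K$ participants, each using its cheapest feasible resource, with taxi rides as one application. Segment-based cost-sharing is their usage based mechanism. They show that it may have no stable coalition structure. Their quantitative bounds, and those of \cite{CEZ}, concern the cost of stable outcomes, whereas ours concern how close one can come to having such an outcome. Fielbaum et al.\ \cite{FKCA} design other protocols for ride-pooling, which support optimal assignments under alternative notions of equilibrium. Amano et al.\ \cite{AIKMO} study segment-based payments for riders on a line with a common starting point.

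The multiplicative relaxation of stability is standard; see \cite{FMM} for hedonic games. For network design with Shapley cost-sharing, Albers \cite{Albers} obtains approximate strong equilibria with a harmonic factor from the potential of Rosenthal \cite{Rosenthal}. Theorem~\ref{thm:free} adapts that argument and is included for comparison. The argument does not apply to minimum cost rides, because a group that loses a member may have to change its route.

We use two other classical ideas. The odd preference cycle behind our examples goes back to the roommates example of Gale and Shapley \cite{GS}. Forming coalitions greedily by a common ranking goes back to Farrell and Scotchmer \cite{FS}.

\section{Model and Notations}\label{sec:model}

We extend the model of \cite{CSZ} to groups, along the lines of \cite{CE}. Table~\ref{tbl} collects the main symbols.

A road network is a finite directed multigraph, and time is discrete. Each road has a positive integer travel time and a nonnegative fare. Waiting, where it is possible, is represented by a loop. In a {\em time-dependent} network, the fare of a road may depend on when it is entered, and the road may be closed at some times. In the special case of a {\em static} network, every road is always open at a fixed fare. Each commuter has a source, a destination, an earliest departure time and a latest arrival time. A {\em group} is a nonempty set of at most $K$ commuters, where $K\ge2$.

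\begin{table}[t]
\centering
\caption{Main symbols.}\label{tbl}
\begin{tabular}{r|l}
\hline\hline
Symbol & Meaning\\
\hline
$K$ & Maximum group size\\
$c(S)$ & Cost of a cheapest ride for group $S$\\
$c_i$ & Standalone cost $c(\{i\})$\\
$p_i(S)$ & Payment of commuter $i$ in group $S$\\
$p_i({\cal M})$ & Payment of commuter $i$ in assignment ${\cal M}$\\
$\alpha_K$ & Stability threshold over all networks\\
$\alpha_K^{\rm st}$ & Stability threshold over static networks\\
\hline\hline
\end{tabular}
\end{table}

\begin{definition}({\bf Sharable Ride})
A {\em ride} for a group $S$ is a timed walk, together with a pick-up of each member at his source and a later drop-off at his destination, both within his time window. The walk begins with a pick-up and ends with a drop-off. Its steps are called {\em segments}, and its cost is the sum of their fares.
\end{definition}

A group is {\em feasible} if it has a ride, and $c(S)$ is the minimum cost of such a ride. We assume that every singleton is feasible, with $c_i\triangleq c(\{i\})>0$. If $S'\subseteq S$, then the part of a ride for $S$ from the first pick-up to the last drop-off of $S'$ is a ride for $S'$. In particular, $c(S')\le c(S)$.

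\begin{definition}({\bf Assignment})
An {\em assignment} ${\cal M}$ is a partition of the commuters into feasible groups. Its social cost is $c({\cal M})\triangleq\sum_{S\in{\cal M}}c(S)$. We write ${\cal M}^\ast$ for an assignment of least social cost.
\end{definition}

\section{Decentralized Ride-Sharing Mechanism}\label{sec:mech}

\subsection{Segment-Based Cost-Sharing}

Each feasible group $S$ takes a minimum cost ride. Our results hold however ties between such rides are broken. The fare of each segment is split equally among the commuters on board. A ride may contain empty segments, whose fares are split equally among all of $S$. Let $p_i(S)$ be the resulting payment of $i$, so that $\sum_{i\in S}p_i(S)=c(S)$. Let $p_i({\cal M})$ be the payment of $i$ in his group in ${\cal M}$.

\subsection{Approximately Stable Assignment}

\begin{definition}({\bf $\alpha$-Stability})
Let $\alpha\ge1$. A feasible group $T$ {\em $\alpha$-blocks} ${\cal M}$ if $\alpha\,p_i(T)<p_i({\cal M})$ for every $i\in T$. An assignment is {\em $\alpha$-stable} if no group $\alpha$-blocks it.
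\end{definition}

The case $\alpha=1$ is the stability notion of \cite{CSZ,CE}.

\begin{definition}({\bf Stability Threshold})
The threshold $\alpha_K$ is the infimum of all $\alpha$ for which every instance with maximum group size $K$ has an $\alpha$-stable assignment. The threshold $\alpha^{\rm st}_K\le\alpha_K$ is defined in the same way for static networks.
\end{definition}

{\bf Example:} Let $K=2$, $D=(\sqrt2-1)/2$ and $0<\delta<D$. There are three commuters $j\in\mathbb Z_3$, with sources $v^{\rm s}_j$, destinations $v^{\rm d}_j$ and wide time windows. All roads are two-way. The sources form a triangle with fares $D$, and the destinations form a triangle with fares $\delta$. A road of fare $1$ joins $v^{\rm s}_{j+1}$ to $v^{\rm d}_j$ for each $j$. Thus, $c_j=1+\delta$.

A ride for $\{j,j+1\}$ costs at least $3$ if a drop-off precedes a pick-up. Otherwise, it costs at least $D+1+\delta$, with equality only for the route $v^{\rm s}_j,v^{\rm s}_{j+1},v^{\rm d}_j,v^{\rm d}_{j+1}$. On this route, $j$ pays $D+\frac12=1/\sqrt2$, and $j+1$ pays $\frac12+\delta$.

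In every assignment, some commuter $j$ rides alone while $j+1$ pays at least $1/\sqrt2$. Hence, $\{j,j+1\}$ is $\alpha$-blocking whenever $\alpha<\sqrt2/(1+2\delta)$.

\section{Bounds on Stability Threshold}\label{sec:bounds}

\subsection{Pairs}

\begin{theorem}\label{thm:pairs}
We have $\alpha_2=\alpha_2^{\rm st}=\sqrt2$. Moreover, every instance with $K=2$ has a $\sqrt2$-stable assignment ${\cal M}$ with $c({\cal M})\le\frac32c({\cal M}^\ast)$ and $p_i({\cal M})\le c_i$ for all $i$.
\end{theorem}

\begin{IEEEproof}
The example gives the lower bound as $\delta\to0$. For the upper bound, note that each member $i$ of a pair pays at least $c_i/2$, because the part of the ride that he travels costs at least $c_i$.

Call a feasible pair {\em acceptable} if each member $i$ pays at most $c_i$, and {\em good} if each pays less than $c_i/\sqrt2$. Let $\theta(\{i,k\})=c(\{i,k\})/(c_i+c_k)\ge\frac12$. Scan the good pairs in increasing order of $\theta$, and then the other acceptable pairs in increasing order of $\theta$. Select a pair whenever both members are unassigned. The remaining commuters ride alone.

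Nobody pays more than his standalone cost, so a $\sqrt2$-blocking group $T$ must be a good pair. But then some $i\in T$ belongs to a selected good pair, and pays less than $c_i/\sqrt2\le\sqrt2\,p_i(T)$. This proves stability.

To bound the cost, charge $\theta(P)c_i$ to each member $i$ of a selected pair $P$, and $c_i$ to each commuter who rides alone. The charges sum to $c({\cal M})$, and the charge of $i$ is at most $c_i$. It remains to show that the members of each pair $\{i,k\}\in{\cal M}^\ast$, with cost $C$ and payments $p_i,p_k$, are charged at most $\frac32C$ in total. Since $c_k-p_k\le c_k/2\le C/2$, we have
\begin{equation}\label{eq:pair}
p_i+c_k\le\tfrac32C .
\end{equation}
If the pair is not acceptable, say $c_i<p_i$, then (\ref{eq:pair}) suffices.

Otherwise, some member, say $i$, belongs to a pair $P$ selected no later than the scan of $\{i,k\}$. Write $\theta=\theta(\{i,k\})$. If $\theta(P)\le\theta$, the two charges total at most
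\[
\theta c_i+c_k=C+(1-\theta)c_k\le\tfrac32C.
\]
If $\theta(P)>\theta$, then $P$ is good and $\{i,k\}$ is not, and the charges total at most $c_i/\sqrt2+c_k$. When $p_i\ge c_i/\sqrt2$, we apply (\ref{eq:pair}). When $p_k\ge c_k/\sqrt2$, the total is at most $\sqrt2\,p_i+\sqrt2\,p_k<\frac32C$.
\end{IEEEproof}

\subsection{Larger Groups}

\begin{theorem}\label{thm:td}
There is a constant $\kappa>0$ such that, for every sufficiently large $K$, some instance on a time-dependent network has no $(\kappa\log^2K\log\log K)$-stable assignment.
\end{theorem}

\begin{theorem}\label{thm:static}
For every sufficiently large $K$, some instance on a static directed network with time windows has no $\alpha$-stable assignment for $\alpha=\frac1{13}\lfloor\frac16\log_2K\rfloor^2$.
\end{theorem}

Both proofs amplify a preference cycle among three {\em key} commuters. The other commuters fill the vehicle, and are designed so that enough of them are dissatisfied in every assignment.

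The keys are indexed by $\mathbb Z_3$ and have {\em role} $0$. For $\rho=1,\dots,R$, there are $2^{\rho+1}$ commuters of role $\rho$, where $R+2\le K$. In a group whose members have distinct roles, the {\em leader} is the member of least role. If a group has exactly two keys, they are $j$ and $j+1$ for a unique $j$. We call $j$ the {\em host} and $j+1$ the {\em guest}. A group is {\em complete} if it consists of two keys and one commuter of each role $1,\dots,R$.

\begin{lemma}\label{lem:cycle}
Let $\alpha\ge1$. Suppose that the following hold for some positive numbers $\eta,g,w_1,\dots,w_R$.
\begin{itemize}
\item[(a)] Every complete group is feasible. No feasible group has three keys, or two commuters of the same role $\rho\ge1$.
\item[(b)] In a feasible group with no key, a leader of role $\rho$ pays more than $\alpha w_\rho$.
\item[(c)] In a feasible group with one key, the key pays at least $\eta$.
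\item[(d)] In a feasible group with two keys, the host pays more than $\alpha g$.
\item[(e)] In a complete group, the member of role $\rho\ge1$ pays at most $w_\rho$, the guest pays at most $g$, and the host pays less than $\eta/\alpha$.
\end{itemize}
Then no assignment is $\alpha$-stable.
\end{lemma}

\begin{IEEEproof}
Fix an assignment. The commuters of role $\rho\ge1$ lie in $2^{\rho+1}$ different groups, while only $2^{\rho+1}-1$ commuters have a smaller role. Hence, some commuter $i_\rho$ of role $\rho$ is a leader, and pays more than $\alpha w_\rho$.

By (d) and (e), $\alpha g<\eta/\alpha\le\eta$. At most one group has two keys. If there is such a group, call its host $j+1$; otherwise, choose $j$ arbitrarily. In both cases, key $j$ pays at least $\eta$ and key $j+1$ pays more than $\alpha g$. By (e), the complete group $\{j,j+1,i_1,\dots,i_R\}$ is $\alpha$-blocking.
\end{IEEEproof}

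\medskip

The two constructions share the following notation. Let
\[
\eta=K^{-2},\qquad \epsilon_\rho=2^{-\rho-3}\eta\quad(0\le\rho\le R).
\]
The numbers $\epsilon_\rho$ serve as small tolls. They decrease strictly, and their sum is less than $\eta/4$. Each role has an interval $I_\rho=[a_\rho,b_\rho]$. We take $I_0=[\frac12,\frac12+\eta]$, and every other $a_\rho$ is a nonnegative integer. A commuter inherits the toll and the interval of his role.

For a group $S$, let $a(S)$ and $b(S)$ be the least and greatest endpoints of its members' intervals. If $S$ has a leader, let $N_S(x)$ count the other members whose intervals contain $x$.

In both networks, we will show that the leader $u$ of a feasible group with at most one key satisfies
\begin{equation}\label{eq:lead}
p_u(S)\ge\int_{a(S)}^{b_u}\frac{dx}{1+N_S(x)} .
\end{equation}
This implies (c). Indeed, let $u$ be a key. If no other member's interval meets $I_0$, the integral is at least $\eta$. Otherwise, $a(S)=0$, and the integral is at least $1/(2K)\ge\eta$.

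\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:td}]
Set
\[
L=\lfloor\tfrac14\log_2K\rfloor,\qquad m=4^L,\qquad M=mL^2,
\]
and $\alpha=L^2H_{\lfloor L/2\rfloor}/53$. For large $K$, we have $\alpha\ge1$, $\alpha\eta<\frac12$ and $2\alpha(\alpha+1)<M$.

{\em Roles.} There are $L$ classes, $k=0,\dots,L-1$. For class $k$, divide $[0,m2^L]$ into blocks of length $\lambda_k=m2^{k+1}$. For each block $[z,z+\lambda_k]$, each $d\in\{1,\dots,L\}$ and each $h\in\{0,\dots,m-1\}$, create a role $\rho$ with two intervals:
\begin{align*}
I_\rho&=[\,z+h2^k,\ z+h2^k+2^{-d}\lambda_k\,],\\
J_\rho&=[\,z,\ z+\lambda_k\,]\supseteq I_\rho .
\end{align*}
Number the roles in increasing order of class. There are $R=mL(2^L-1)\le K-2$ of them. Apart from block endpoints, every point of $[0,m2^L]$ lies in exactly $M$ intervals $J_\rho$. For a guest, put $J=I_0$. For a host, put $J=[\frac12-\alpha\eta,\frac12+\eta]$.

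{\em Network.} All sources and destinations are distinct vertices. A {\em run} is a sequence of these vertices joined by roads of its own. Each such road is open at a single instant, timed so that the run can be driven without stopping. Different runs occupy disjoint periods, and there are no other roads. Every time window contains all of these periods. Thus, every ride is a contiguous part of one run. There are two kinds of run.

\begin{enumerate}
\item Each complete group has an {\em express run}. Give the source and destination of each member the left and right endpoints of his interval $J$ as coordinates. The run visits these vertices in order of coordinate. The fare of a road is twice the increase in coordinate.

\item Each group $Q$ with distinct roles has a {\em local run}. It begins at the leader's source, with coordinate $a(Q)$, and ends at the leader's destination, with coordinate $b(Q)$. In between, it visits the other members' sources and destinations in order of coordinate, now using the endpoints of their intervals $I$. The fare of a road is the increase in coordinate, plus $\epsilon_i$ if it enters the source of a commuter $i$, plus $\epsilon_{i'}$ if it leaves the destination of a commuter $i'$.
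\end{enumerate}

Condition (a) is immediate.

{\em Groups with two keys.} These use express runs. Let $g=2\eta/(M+2)$, and let $w_\rho=2\lambda_k/M=2^{k+2}/L^2$ for a role of class $k$. At most $M+2$ commuters share any segment of positive fare, so a host pays at least $(\alpha+1)g$. In a complete group, at least $M$ commuters share each such segment. Hence, role $\rho$ pays at most $w_\rho$, and the host pays at most $2(\alpha+1)\eta/M<\eta/\alpha$. The guest pays exactly $g$. This proves (d) and (e).

{\em Groups with at most one key.} Let $S$ be such a feasible group, with leader $u$, and put $s=b(S)-a(S)\ge\eta$. Suppose that a ride for $S$ lies on some local run, picks up $i$ first and drops off $i'$ last. Its cost is at least
\[
s+2\sum_{v\in S}\epsilon_v-\epsilon_i-\epsilon_{i'} .
\]
The local run of $S$ itself attains this value with $i=i'=u$, and costs less than $s+\eta$. A ride on an express run costs at least $2s\ge s+\eta$. Since $u$ has the strictly largest toll, every minimum cost ride for $S$ lies on a local run and carries $u$ from beginning to end. No other member of $S$ is the leader of that run, so each of them is on board exactly over his interval $I$. Therefore,
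\begin{equation}\label{eq:whole}
p_u(S)\ge\int_0^s\frac{dy}{1+N_S(a(S)+y)} .
\end{equation}
This gives (\ref{eq:lead}), and hence (c).

{\em Payment of the leader.} Suppose that $S$ has no key, and that $u$ has class $k$. Every member has class at least $k$, and $s\ge|I_u|\ge2^{L+k}$. Fix an integer $t$ with $1\le t\le L/2$, and let $y\in[2^{-t}s,2^{1-t}s]$.

The intervals $I_\rho$ of a given class $k'$ and a given length $\ell$ start at distinct multiples of $2^{k'}$. Those of members of $S$ start at or after $a(S)$. So at most $1+2^{-k'}\min\{y,\ell\}$ of them contain $a(S)+y$.

The lengths that occur in $S$ are powers of two and are at most $s$. The distinct lengths up to $y$ sum to at most $2y$, and at most $t$ distinct lengths exceed $y$. Hence,
\[
\sum_\ell\min\{y,\ell\}\le(t+2)y\le6t\,2^{-t}s .
\]
There are at most $L^2$ combinations of class and length. Summing over $k'\ge k$ gives
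\[
1+N_S(a(S)+y)\le1+L^2+12t\,2^{-t-k}s\le13t\,2^{-t-k}s,
\]
because $2^{-t-k}s\ge2^{L/2}\ge1+L^2$ for large $L$. This range of $y$ has length $2^{-t}s$, so it contributes at least $2^k/(13t)$ to (\ref{eq:whole}). Summing over $t$, we obtain
\[
p_u(S)\ge\frac{2^kH_{\lfloor L/2\rfloor}}{13}>\alpha\,\frac{2^{k+2}}{L^2}.
\]
This proves (b), and Lemma~\ref{lem:cycle} completes the proof.
\end{IEEEproof}

\medskip

Theorem~\ref{thm:static} is proved in the appendix.

{\bf Remark:} These are asymptotic worst-case bounds. The instances have up to $2^K$ commuters, and the static one uses travel times that are not proportional to fares. They do not conflict with the observation in \cite{CSZ} that cycles are rare in practice.

\section{Approximately Stable Assignment Algorithm}\label{sec:alg}

We now show that Theorem~\ref{thm:td} is tight. Rank the feasible groups by their largest payment, $q(S)\triangleq\max_{i\in S}p_i(S)$, and form groups greedily as in Algorithm~\ref{alg}. We use the algorithm to prove existence; its running time may be exponential in $K$.

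\begin{algorithm}[h]
\caption{{\sc MinMaxPooling}}\label{alg}
\begin{algorithmic}[1]
\State ${\cal M}\gets\varnothing$; \ $U\gets$ the set of all commuters
\While{$U\ne\varnothing$}
\State Choose a feasible group $S\subseteq U$ minimizing $q(S)$
\State ${\cal M}\gets{\cal M}\cup\{S\}$; \ $U\gets U\setminus S$
\EndWhile
\State \Return ${\cal M}$
\end{algorithmic}
\end{algorithm}

The analysis rests on finding a subgroup in which nobody pays much more than the original average. Let
\[
B_K\triangleq2e\,(1+2\ln K\cdot\ln\log_2K).
\]

\begin{lemma}\label{lem:dense}
Every feasible group $G$ contains a group $S$ with $q(S)\le B_K\,c(G)/|G|$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma=1/\ln K$. Choose a nonempty $S\subseteq G$ maximizing $|S|/c(S)^{1+\gamma}$, and put $n=|S|$. Comparing $S$ with $G$ gives
\begin{equation}\label{eq:avg}
\frac{c(S)}n\le\Big(\frac{|G|}n\Big)^{\gamma/(1+\gamma)}\frac{c(G)}{|G|}\le e\,\frac{c(G)}{|G|}.
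\end{equation}
This settles the case $n=1$, so assume $n\ge2$.

Parametrize the ride of $S$ by the fraction $x\in[0,1]$ of its cost incurred so far. Each member is on board over an interval. Let $\nu(x)$ count the intervals that contain $x$, where $0<x<1$. The members whose intervals end before $x$, if any, form a group of cost at most $x\,c(S)$. By the choice of $S$, there are at most $nx^{1+\gamma}$ of them. Likewise, at most $n(1-x)^{1+\gamma}\le n(1-x)$ intervals begin after $x$. Hence,
\[
\nu(x)\ge nx(1-x^\gamma)>0 .
\]
In particular, $\nu(x)\ge1$, and no segment of positive fare is empty.

For $1/n\le x\le\frac12$, we have $\gamma\ln(1/x)\le1$, and so $1-x^\gamma\ge\frac\gamma2\ln(1/x)$. Therefore,
\begin{align*}
\int_0^{1/2}\frac{dx}{\nu(x)}&\le\frac1n+\frac2{n\gamma}\int_{1/n}^{1/2}\frac{dx}{x\ln(1/x)}\\
&=\frac{1+2\ln K\cdot\ln\log_2n}{n}.
\end{align*}
The same bound holds on $[\frac12,1]$ by symmetry. Each member pays at most $c(S)\int_0^1dx/\nu(x)$, so the lemma follows from (\ref{eq:avg}).
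\end{IEEEproof}

\begin{theorem}\label{thm:upper}
On every instance, {\sc MinMaxPooling} returns an $H_KB_K$-stable assignment with $p_i({\cal M})\le c_i$ for all $i$. Consequently,
\[
\alpha_K=\Theta(\log^2K\log\log K),
\]
and $\alpha_K^{\rm st}$ is between $\Omega(\log^2K)$ and $O(\log^2K\log\log K)$.
\end{theorem}

\begin{IEEEproof}
The singleton $\{i\}$ is available when $i$ is assigned, so $p_i({\cal M})\le c_i$.

Let $T$ be a feasible group, with payments $\pi_1\ge\dots\ge\pi_{|T|}$. They sum to $c(T)$, so $\pi_j\ge c(T)/(jH_K)$ for some $j$. Let $G$ consist of the $j$ highest payers. By Lemma~\ref{lem:dense}, some group $S\subseteq G$ satisfies
\[
q(S)\le B_K\,c(T)/j\le H_KB_K\,\pi_j .
\]
Consider the first round that assigns a member $i$ of $S$. All of $S$ is available in that round, so $p_i({\cal M})\le q(S)\le H_KB_K\,p_i(T)$. Thus, $T$ is not $H_KB_K$-blocking. The lower bounds are Theorems~\ref{thm:td} and~\ref{thm:static}.
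\end{IEEEproof}

\medskip

For comparison, we apply the potential argument of \cite{Rosenthal,Albers} to the model without the minimum cost rule.

\begin{theorem}\label{thm:free}
If both assigned and blocking groups may take any of their rides, then every instance has an $H_K$-stable assignment.
\end{theorem}

\begin{IEEEproof}
Give a segment with fare $f$ and $\nu$ passengers the potential $fH_\nu$, where $H_0=0$. Cutting rides at their empty segments leaves the total potential unchanged. So some assignment without empty segments minimizes the total potential.

Suppose that $T$ is $H_K$-blocking. Since $H_\nu-H_{\nu-t}\ge t/\nu$, removing the members of $T$ lowers the potential by at least the sum of their old payments. Adding their new ride raises it by at most $H_K$ times the sum of their new payments, which is strictly less. This contradicts minimality.
\end{IEEEproof}

\section{Conclusion}

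With minimum cost rides, segment-based cost-sharing guarantees stability within a factor of exactly $\sqrt2$ for pairs, and $\Theta(\log^2K\log\log K)$ for groups of up to $K$ commuters on time-dependent networks. Two questions remain open. On static networks, our bounds differ by a factor of order $\log\log K$. With free choice of rides, we have not determined whether the factor $H_K$ has the right order.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
We use Lemma~\ref{lem:cycle} and the notation that follows it. Set
\[
L=\lfloor\tfrac16\log_2K\rfloor,\quad n=2^L,\quad M=nL,\quad X=2n^5,
\]
and $\alpha=L^2/13$. For large $K$, we have $\alpha\ge1$, $2\alpha(\alpha+1)<M$ and $(2\alpha+1)\eta\le1/M$.

{\em Roles.} There are two types of role besides role $0$.
\begin{enumerate}
\item For each class $k\in\{0,\dots,L-1\}$ and each multiple $x$ of $2^k$ in $[n^3,X)$, there is a {\em short} role with interval $[x,\min\{x+n2^k,X\}]$.
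\item For each $j\in\{1,\dots,M\}$, there is a {\em long} role with interval $[0,f_j]$, where $f_j=2n^3(1+1/n)^j\le2n^3e^L\le X$.
\end{enumerate}
Number the short roles first, by increasing class, and then the long roles, by decreasing length. We have $R+2\le2X+M+2\le n^6\le K$.

Each of these intervals has length at least $1$. Every point of $[0,X)$ lies in at least $M$ of them. Indeed, all the long roles cover $[0,2n^3]$, and each later point is covered by at least $n$ roles of every class.

{\em Network.} Sort the $Z=2R+2$ endpoints of $I_0,\dots,I_R$ as $x_1\le\dots\le x_Z$, and create one layer of vertices for each. The layer of $a_\rho$ contains a separate source for every commuter of role $\rho$. The layer of $b_\rho$ contains a separate destination for each of them. Every layer also has one bypass vertex. The two layers of role $0$ are adjacent. There are three kinds of road.
\begin{enumerate}
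\item A {\em forward road} leads from each vertex of layer $z$ to each vertex of layer $z+1$. It has travel time $1$ and fare $x_{z+1}-x_z$.
\item A {\em return road} leads from each source in layer $z$ to each vertex of each layer $z'<z$. It has travel time $4Z+z'$ and fare $0$.
\item For each key $j$, there are two {\em links}, $v^{\rm s}_j\to v^{\rm s}_{j+1}$ and $v^{\rm d}_{j+1}\to v^{\rm d}_j$. Each has travel time $2Z$ and fare $\alpha\eta$.
\end{enumerate}
We add the toll $\epsilon_i$ to the fare of every road entering the source of commuter $i$. A commuter whose destination is in layer $z$ has the time window $[0,4Z+z]$.

{\em Feasible rides.} Define the {\em lag} of a vehicle in layer $z$ at time $t$ as $t-z$. The lag exceeds $-Z$ at the start of a ride, and is at most $4Z$ at its end. A forward road preserves the lag, and a link increases it by $2Z$. A return road entered at time $t$ increases it to $t+4Z$. It follows that a ride uses at most two links. Moreover, a return road can only be the first road of a ride, and such a ride uses no link.

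Two destinations in one layer can therefore be visited only by using a link. This excludes two commuters of the same role $\rho\ge1$. A group with at least two keys needs a link between their destinations. It then cannot use a return road, so it also needs a link between their sources. Three keys would need four links. A complete group has exactly one possible walk, which visits its members' vertices in layer order and uses two links. Starting at time $0$, this walk meets all time windows. This proves (a).

{\em Groups with two keys.} The host is on board on both links, and the guest travels only on the forward road between them. The only other possible passengers on these three roads have long roles. With $g=\eta/(M+2)$, the host pays at least $2\alpha g$, which proves (d).

In a complete group, the guest pays $g$, and the host pays at most $(2\alpha+2)\eta/M<\eta/\alpha$. The links and all the tolls together cost at most $(2\alpha+1)\eta$. Hence, role $\rho\ge1$ pays at most
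\[
|I_\rho|/M+(2\alpha+1)\eta\le2|I_\rho|/M\triangleq w_\rho .
\]
This proves (e).

{\em Groups with at most one key.} Let $S$ be such a feasible group, with leader $u$. The forward roads of any ride for $S$ cover $[a(S),b(S)]$. If the ride begins by picking up $i$, it must enter the sources of all other members. So it costs at least
\[
b(S)-a(S)+\sum_{v\in S}\epsilon_v-\epsilon_i .
\]
This value is attained with $i=u$, as follows. Start at the source of $u$ at time $0$. If another member has a source in an earlier layer, take the return road to the earliest such source. Then drive forward, using bypass vertices wherever no pick-up or drop-off is due.

Hence, every minimum cost ride picks up $u$ first. Every other member is on board only between his own two layers. This proves (\ref{eq:lead}), and hence (c).

{\em Payment of the leader.} Suppose that $S$ has no key, and that $u$ has role $\rho$. We show that
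\begin{equation}\label{eq:goal}
p_u(S)\ge\frac{L\,|I_\rho|}{6n}=\frac{L^2}{12}\,w_\rho ,
\end{equation}
which proves (b). There are three cases.

First, suppose that $u$ is long, with interval $[0,f_j]$. Then all other members are long and have shorter intervals. Extend the formula for $f_j$ to all integer indices. For $1\le t\le n$, we have $1+N_S(x)\le t$ on $(f_{j-t},f_{j-t+1})$. This range has length $f_{j-t}/n\ge f_j/(3n)$. By (\ref{eq:lead}), $p_u(S)\ge f_jH_n/(3n)$, and $H_n\ge L/2$ gives (\ref{eq:goal}).

Second, suppose that $u$ is short and $S$ has a long member. Then $a(S)=0$, and $N_S\le M$ on $(0,n^3)$. Hence, $p_u(S)\ge n^3/(M+1)$. Since $|I_\rho|\le n^2$, this gives (\ref{eq:goal}) for large $L$.

Finally, suppose that all members are short, and that $u$ has class $k$. At most $1+2^{-k'}y$ intervals of class $k'$ start in $[a(S),a(S)+y]$. Summing over $k'\ge k$ gives $N_S(a(S)+y)\le L+2^{1-k}y$. The integrand below is decreasing and $|I_\rho|\le n2^k$, so (\ref{eq:lead}) yields
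\begin{align*}
p_u(S)&\ge\frac{|I_\rho|}{n2^k}\int_0^{n2^k}\frac{dy}{L+1+2^{1-k}y}\\
&=\frac{|I_\rho|}{2n}\,\ln\Big(1+\frac{2n}{L+1}\Big).
\end{align*}
The logarithm is at least $L/3$ for large $L$, which gives (\ref{eq:goal}). All conditions of Lemma~\ref{lem:cycle} now hold.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{CSZ}
S.~C.-K. Chau, S.~Shen, and Y.~Zhou, ``Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms,'' {\em IEEE Trans. Intell. Transp. Syst.}; arXiv:2007.08064, 2020.

\bibitem{CE}
C.-K. Chau and K.~Elbassioni, ``Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy,'' {\em IEEE Trans. Control Netw. Syst.}, vol.~5, pp.~1809--1818, 2018.

\bibitem{CEZ}
S.~C.-K. Chau, K.~Elbassioni, and Y.~Zhou, ``Approximately socially-optimal decentralized coalition formation,'' arXiv:2009.08632, 2020.

\bibitem{FKCA}
A.~Fielbaum, R.~Kucharski, O.~Cats, and J.~Alonso-Mora, ``How to split the costs among travellers sharing a ride? Aligning system's optimum with users' equilibrium,'' arXiv:2105.02669, 2021.

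\bibitem{AIKMO}
Y.~Amano, A.~Igarashi, Y.~Kawase, K.~Makino, and H.~Ono, ``Fair ride allocation on a line,'' arXiv:2007.08045, 2020.

\bibitem{FMM}
A.~Fanelli, G.~Monaco, and L.~Moscardelli, ``Relaxed core stability in fractional hedonic games,'' in {\em Proc. IJCAI}, 2021.

\bibitem{Albers}
S.~Albers, ``On the value of coordination in network design,'' {\em SIAM J. Comput.}, vol.~38, pp.~2273--2302, 2009.

\bibitem{Rosenthal}
R.~W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' {\em Int. J. Game Theory}, vol.~2, pp.~65--67, 1973.

\bibitem{GS}
D.~Gale and L.~S. Shapley, ``College admissions and the stability of marriage,'' {\em Amer. Math. Monthly}, vol.~69, pp.~9--15, 1962.

\bibitem{FS}
J.~Farrell and S.~Scotchmer, ``Partnerships,'' {\em Quart. J. Econ.}, vol.~103, pp.~279--297, 1988.

\end{thebibliography}

\end{document}
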